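\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bxi}{\boldsymbol\xi}
\allowdisplaybreaks

\begin{document}
\title{Staggered two-step inertial proximal alternating linearized minimization algorithm: nearly optimal acceleration and the need for the second step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Two-step inertial versions of proximal alternating linearized minimization (PALM) were introduced to gain speed, but the gain has been supported only by experiments. We prove that the second inertial step improves the order of the complexity. On strongly convex quadratic problems with condition number $\kappa$, and for every $\varepsilon>0$, the two-step scheme of Guo and Zhao attains the rate $1-c_\varepsilon\kappa^{-1/2-\varepsilon}$ with a fixed step size and nonnegative inertial parameters of sum at most one. The parameters are staggered between the blocks, with a period independent of $\kappa$. The exponent $1/2$ is optimal, and the same rate holds locally for a class of nonconvex and nonsmooth problems. In contrast, constant parameters never beat $1-16/\kappa$, however many inertial steps are used. One-step inertia of a fixed period never beats $1-O(1/\kappa)$, and no numerically stable one-step schedule, periodic or not, has a complexity exponent below $3/5$.

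\vskip 0.4cm
\noindent{\bf Key words}: Proximal alternating linearized minimization; Two-step inertial extrapolation; Acceleration; Lower complexity bounds; Periodic parameters.

\section{Introduction}

Many models in matrix factorization and signal recovery have two blocks of variables, coupled through a smooth term. They take the form
\begin{equation}\label{MP}
\min_{x\in\R^l,\ y\in\R^m}L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
with $f,g$ proper and lower semicontinuous and $Q$ continuously differentiable. Building on the proximal Gauss--Seidel method of Attouch et al.\ \cite{ABRS}, Bolte et al.\ \cite{BST} introduced the PALM algorithm
\begin{equation}\label{PALM}
\begin{cases}
x_{k+1}\in\arg\min_x\{f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+\frac1{2\lambda}\|x-x_k\|^2\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+\frac1{2\mu}\|y-y_k\|^2\}.
\end{cases}
\end{equation}

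On quadratic problems with condition number $\kappa$, the heavy ball method of Polyak \cite{P} lowers the iteration count of gradient descent from order $\kappa$ to order $\sqrt\kappa$. This has motivated many inertial versions of \eqref{PALM}, such as those of Pock and Sabach \cite{PS}, Gao et al.\ \cite{GCH} and, recently, Yang \cite{Y}. Following Zhao et al.\ \cite{ZDRW}, Guo and Zhao \cite{GZ} added a second inertial step and Bregman distances:
\begin{equation}\label{GZ}
\begin{cases}
\begin{aligned}
x_{k+1}\in\arg\min_x\{&f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
&+\tilde\alpha_{1k}\langle x,x_{k-1}-x_k\rangle+\tilde\alpha_{2k}\langle x,x_{k-2}-x_{k-1}\rangle\},\\
y_{k+1}\in\arg\min_y\{&g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+D_{\phi_2}(y,y_k)\\
&+\tilde\beta_{1k}\langle y,y_{k-1}-y_k\rangle+\tilde\beta_{2k}\langle y,y_{k-2}-y_{k-1}\rangle\}.
\end{aligned}
\end{cases}
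\end{equation}
They proved convergence under the Kurdyka--{\L}ojasiewicz property. In their experiments two inertial steps are faster than one, and one is faster than none. Their theorem does not distinguish the three cases, which leaves two questions. Can \eqref{GZ} reach Polyak's order $\sqrt\kappa$? Can two inertial steps achieve something that one cannot?

The closest results known to us do not answer these questions. For a single block, Liang et al.\ \cite{LFP} obtained better local rates from multi-step inertia on certain classes of functions. Poon and Liang \cite{PL} showed that one-step inertia can fail for ADMM. Goujaud et al.\ \cite{GTD} and Ma and Zhang \cite{MZ} proved lower bounds for the heavy ball method, which necessarily rely on nonquadratic functions. Gauss--Seidel methods have been accelerated by over-relaxing exact block minimizations, or by extrapolating both blocks together between sweeps \cite{V,CP}. These are modifications of \eqref{PALM} of a different kind from \eqref{GZ}.

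We answer both questions on Polyak's class of quadratic problems. We take Euclidean kernels and normalize the inertial parameters by the step sizes. The parameters are called admissible if they are nonnegative and their sum in each block update is at most one.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, admissible two-step parameters, with a period depending only on $\varepsilon$, give the rate $1-c_\varepsilon\kappa^{-1/2-\varepsilon}$ in every dimension (Theorem \ref{th:main}). The exponent $1/2$ cannot be improved.
\item[(ii)] With constant parameters the rate is never better than $1-16/\kappa$. This holds for all step sizes, any number of inertial steps, and parameters of any sign and size (Theorem \ref{th:const}).
\item[(iii)] With admissible one-step parameters of period $P$, the rate is never better than $1-C_P/\kappa$ (Theorem \ref{th:per}).
\item[(iv)] An arbitrary admissible one-step schedule that amplifies perturbations by at most a factor $A$ needs $\Omega(\kappa^{3/5}(\log A)^{-2/5})$ iterations to halve the error (Theorem \ref{th:any}). The schedule in (i) has $A=O(\kappa^{1/2+\varepsilon})$.
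\end{itemize}
The obstacle is the alternation itself. Since $y$ sees $x$ after $x$ has moved, the coupling acts as a negative friction of unknown size. In (i) we cancel this friction to arbitrary order in the step size.

Some of our tools are borrowed. Order conditions and modified energies are standard in geometric integration \cite{HLW}, and the maximal rank argument of Lemma \ref{lem:sub} is standard in geometric control \cite{JS}. The use of complex analysis in (ii) follows the gain margin approach of Ugrinovskii et al.\ \cite{UPS}. That a schedule can overcome the limits of constant parameters is known for linear controllers \cite{KPT} and for gradient descent \cite{AP}.

Section 2 fixes the setting and collects standard facts. Section 3 states the staggered algorithm and proves (i), together with a local result for nonconvex and nonsmooth problems. Section 4 proves (ii)--(iv), and Section 5 lists what remains open.

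\section{Preliminaries}

\subsection{Inertial schemes and their rates}

Norms are Euclidean norms and the induced operator norms. We write $z_k=(x_k,y_k)$ and call one iteration a \emph{sweep}. Given $\lambda,\mu>0$, the $s$-step scheme starts from $z_{-s}=\dots=z_0$ and reads
\begin{equation}\label{S}
\begin{cases}
x_{k+1}\in{\rm prox}_{\lambda f}\big(x_k-\lambda\nabla_xQ(x_k,y_k)+\sum_{i=1}^s\alpha_{ik}(x_{k+1-i}-x_{k-i})\big),\\[2pt]
y_{k+1}\in{\rm prox}_{\mu g}\big(y_k-\mu\nabla_yQ(x_{k+1},y_k)+\sum_{i=1}^s\beta_{ik}(y_{k+1-i}-y_{k-i})\big).
\end{cases}
\end{equation}
For $s=2$ this is \eqref{GZ} with $\phi_1=\frac1{2\lambda}\|\cdot\|^2$, $\phi_2=\frac1{2\mu}\|\cdot\|^2$, $\alpha_{ik}=\lambda\tilde\alpha_{ik}$ and $\beta_{ik}=\mu\tilde\beta_{ik}$.

\begin{definition}
The parameters are \emph{admissible} if $\alpha_{ik},\beta_{ik}\ge0$, $\sum_i\alpha_{ik}\le1$ and $\sum_i\beta_{ik}\le1$ for all $k$.
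\end{definition}

For $s=1$ this is the usual range $[0,1]$. It is wider than the range of the convergence theorem in \cite{GZ}, where the sums are below $1/2$.

\begin{definition}
For $\kappa>1$, let $\mathcal Q_\kappa$ be the class of problems \eqref{MP}, in all dimensions, with $f=g=0$ and $Q(z)=\frac12\langle z,Hz\rangle$, where $H$ is symmetric with spectrum in $[1/\kappa,1]$. The \emph{worst-case rate} of \eqref{S} is
$$\rho_\kappa=\sup_{Q\in\mathcal Q_\kappa}\ \sup_{z_0}\ \limsup_{k\to\infty}\|z_k\|^{1/k}.$$
For $0\le j\le k$, the \emph{transition map} $\Phi_{k,j}$ is the linear map $(z_j,\dots,z_{j-s})\mapsto(z_k,\dots,z_{k-s})$ defined by \eqref{S}.
\end{definition}

Every strongly convex quadratic is brought to this form by translation and scaling. All parameters may depend on $\kappa$, but not otherwise on $Q$. Without inertia, $\lambda=\mu=1$ gives $\rho_\kappa\le1-c/\kappa$ \cite{BT}. The following limit is classical.

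\begin{lemma}\label{lem:cheb}
For any parameters and any $k$, there are $Q\in\mathcal Q_\kappa$ and $z_0\ne0$ with $\|z_k\|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k\|z_0\|$.
\end{lemma}

\begin{proof}
Take $H=tI$ and $z_0=(1,0)\in\R^2$. Then $x_k$ is a polynomial in $t$ of degree at most $k$, equal to $1$ at $t=0$. Apply Chebyshev's extremal bound on $[1/\kappa,1]$.
\end{proof}

\subsection{Nilpotent Lie algebras}

Let $\mathcal A=\R\oplus\mathcal A_1\oplus\dots\oplus\mathcal A_r$ be a finite-dimensional graded associative algebra, and write $(\ad X)Y=[X,Y]=XY-YX$. Let $\mathfrak g$ be a Lie subalgebra of $\mathcal A_1\oplus\dots\oplus\mathcal A_r$. The series for $\exp$ and $\log$ terminate. By the Baker--Campbell--Hausdorff formula, $\exp\mathfrak g$ is a group, and $\log:\exp\mathfrak g\to\mathfrak g$ is a global chart. Moreover (see \cite[Section III.4]{HLW}),
\begin{equation}\label{dexp}
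e^{-X}Ye^X=e^{-\ad X}Y,\qquad e^{-X}\frac d{dt}\Big|_{t=0}e^{X+tY}=\varphi(\ad X)Y,\qquad\varphi(t)=\frac{1-e^{-t}}t .
\end{equation}

\subsection{Two analytic tools}

\begin{lemma}\label{lem:brouwer}
Let $F$ be a $C^1$ map from an open subset of a Euclidean space into a Euclidean space, with surjective differential at $\xi^*$. If continuous maps $F_N$ converge uniformly to $F$, then $F_N(\xi)=F(\xi^*)$ has a solution for all large $N$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a continuous right inverse of $F$ on a closed ball $B$ centered at $F(\xi^*)$. For large $N$, the map $b\mapsto F(\xi^*)+b-F_N(\sigma(b))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $b$. Take $\xi=\sigma(b)$.
\end{proof}

\begin{lemma}[Harnack's inequality]\label{lem:harnack}
If $u$ is positive and harmonic in the unit disc and $0\le r_1\le r_0<1$, then $u(r_1)\le\frac{(1+r_0)(1-r_1)}{(1-r_0)(1+r_1)}\,u(r_0)$.
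\end{lemma}

\section{Staggered two-step inertial proximal alternating linearized minimization algorithm}

A \emph{control} is a vector $\xi=(h_1,h_2,w_1,w_2)\in(0,1)^4$.

\begin{algorithm}\label{alg}
Choose $\gamma\in(0,1]$, $\delta\in[0,1]$, an integer $N\ge1$ and a list of controls $\bxi=(\xi^1,\dots,\xi^n)$. Run \eqref{S} with $s=2$ and $\lambda=\mu=\gamma$ as follows. A \emph{cycle} with control $\xi$ consists of four sweeps with the parameters
$$\begin{array}{c|cccc}
\text{sweep}&1&2&3&4\\ \hline
(\alpha_{1k},\alpha_{2k})&(h_1,0)&(0,1)&(1,0)&(w_1,1-w_1)\\
(\beta_{1k},\beta_{2k})&(h_2,0)&(0,1)&(1,0)&(w_2,1-w_2)
\end{array}$$
A \emph{period} consists of $N$ cycles with control $\xi^1$, then $N$ cycles with control $\xi^2$, and so on, for a total of $P=4nN$ sweeps. In its first two sweeps all inertial parameters are multiplied by $1-\delta$. The period is repeated.
\end{algorithm}

\begin{remark}
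The parameters are admissible. The second inertial step has two uses. In sweep 1 a block slows down, and in sweep 2 it recovers its old velocity. In sweep 4 a block removes from its velocity a part of the gradient received in sweep 3. With one inertial step, neither is possible without losing momentum.
\end{remark}

Fix $Q\in\mathcal Q_\kappa$ and put $G=\gamma H$. Let $\Pi_1,\Pi_2$ be the orthogonal projections of $\R^{l+m}$ onto the two blocks. On pairs $(z,p)\in\R^{l+m}\times\R^{l+m}$ define
\begin{equation}\label{DK}
D_i=\begin{pmatrix}0&\Pi_i\\0&0\end{pmatrix},\quad
K_i=\begin{pmatrix}0&0\\\Pi_iG&0\end{pmatrix},\quad
K=K_1+K_2,\quad
\Delta=\begin{pmatrix}I&0\\0&(1-\delta)I\end{pmatrix}.
\end{equation}
These matrices satisfy
\begin{equation}\label{rel}
D_iD_j=K_iK_j=0\ \text{ for all }i,j,\qquad D_iK_j=0\ \text{ for }i\ne j.
\end{equation}
Consequently, for real $h,w$,
\begin{equation}\label{U}
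U_i(h,w):=I+hD_i-wK_i-D_iK_i=e^{hD_i}\,\big(I-(1-hw)D_iK_i\big)\,e^{-wK_i}.
\end{equation}

\begin{lemma}\label{lem:matrix}
A period of Algorithm \ref{alg} acts on $(z_k,z_k-z_{k-1})$ by the matrix $M\Delta$. Here $M=M_N(\bxi)$ is the product, in the order of execution from right to left, of one factor for each block update. The four factors of block $i$ in a cycle are $U_i(h_i,0)$, $U_i(1,1)$, $U_i(1,w_i)$ and $U_i(1,1)$.
\end{lemma}

\begin{proof}
Let $p$ be the last increment of block $i$ before a cycle. Let $F_1,\dots,F_4$ be the values of $-\Pi_iGz$ at its four updates. The four increments are
$$h_ip+F_1,\qquad p+F_2,\qquad(p+F_2)+F_3,\qquad(p+F_2+w_iF_3)+F_4.$$
The factor $U_i(h,w)$ adds $hp+F$ to block $i$ of $z$ and $wF$ to block $i$ of $p$. So the four factors produce these increments, and they leave $p$ equal to the last one. The multiplication by $1-\delta$ replaces the initial $p$ by $(1-\delta)p$.
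\end{proof}

Let $\Gamma=\Gamma_N(\bxi)$ be obtained from $M$ by keeping only the middle factors in \eqref{U}. It is a product of plain block gradient steps. For a control $\xi$ and a list $\bxi$, put
$$X(\xi)=\sum_{i=1}^2\big((3+h_i)D_i-(2+w_i)K_i\big),\qquad\Theta(\bxi)=e^{X(\xi^n)}\cdots e^{X(\xi^1)}.$$
Call a control \emph{balanced} if $w_1=w_2$, and a list balanced if all its entries are. For balanced $\xi$ the matrix $X(\xi)$ generates a frictionless mechanical system. We shall choose the controls so that $M$ is, to high order in $\gamma$, the map $\Gamma$ followed by such a frictionless motion.

To treat all $H$ at once, fix an integer $q\ge2$. Let $\mathcal A$ be the unital algebra generated by four \emph{letters} $D_1,D_2,K_1,K_2$, subject to \eqref{rel} and to the vanishing of all products of more than $2q$ letters. The remaining products, called \emph{words}, form a basis. In a word the letters $D$ and $K$ alternate, and $D_i$ can be followed only by $K_i$. The algebra is graded by length, and $M,\Gamma,X,\Theta$ make sense in it. Let $\mathcal A_{\rm odd}$ be the span of the words of odd length, and put
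$$\mathfrak g=\mathcal A_{\rm odd}+[\mathcal A_{\rm odd},\mathcal A_{\rm odd}].$$
By the Jacobi identity, $\mathfrak g$ is a graded Lie subalgebra.

\begin{lemma}\label{lem:gen}
If a subspace $\mathcal V\subseteq\mathfrak g$ contains the four letters and is invariant under $\ad D_1$, $\ad D_2$ and $\ad K$, then $\mathcal V=\mathfrak g$.
\end{lemma}

\begin{proof}
An odd word is a $D$-word or a $K$-word according to the type of its two end letters. Suppose that $\mathcal V$ contains all words of some odd length $r$, as it does for $r=1$.

We claim that $[Y,W]\in\mathcal V$ for every letter $Y$ and every word $W$ of length $r$. This is clear if $Y=D_i$, and $[K_i,W]=0$ for a $K$-word $W$. Let $W=W'D_j$ be a $D$-word, and let $i\ne j$. By \eqref{rel},
$$[K_i,W]=K_iW'D_j=-[D_j,K_iW']\in\mathcal V,\qquad[K_j,W]=[K,W]-[K_i,W]\in\mathcal V.$$
This proves the claim.

A $D$-word of length $r+2$ is $D_iWD_j$, where $W$ is a $K$-word beginning with $K_i$. It lies in $\mathcal V$, because $[D_i,[D_j,W]]=-D_iWD_j-D_jWD_i$ equals $-D_iWD_j$ for $i\ne j$ and $-2D_iWD_j$ for $i=j$. A $K$-word of length $r+2$ is $K_iWK_j$ or $K_jWK_j$, where $W$ is a $D$-word ending in $D_j$ and $i\ne j$. Both lie in $\mathcal V$, because
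$$[K,[K_i,W]]=-K_iWK_j,\qquad[K,[K,W]]=-2K_iWK_j-2K_jWK_j.$$
By induction, $\mathcal V$ contains every odd word and its brackets with the letters. Finally, for odd words $W_1=Y_1\cdots Y_r$ and $W_2$,
$$[W_1,W_2]=\sum_{t=1}^r[Y_t,\ Y_{t+1}\cdots Y_rW_2Y_1\cdots Y_{t-1}]\in\mathcal V.$$
Hence $\mathcal V=\mathfrak g$.
\end{proof}

\begin{lemma}\label{lem:sub}
There are an integer $n$ and a balanced list $\bxi_*=(\xi_*^1,\dots,\xi_*^n)$, equal to its own reversal, at which $\Theta:(0,1)^{4n}\to\exp\mathfrak g$ has a surjective differential.
\end{lemma}

\begin{proof}
For a balanced list $\bxi$, let $R(\bxi)\subseteq\mathfrak g$ be the range of $\Theta^{-1}d\Theta$ at $\bxi$. Here all variations are allowed, balanced or not. For a concatenation of lists, the product rule gives
\begin{equation}\label{concat}
R(\bxi,\bxi')=R(\bxi)+\Theta(\bxi)^{-1}R(\bxi')\,\Theta(\bxi).
\end{equation}
Let $\mathcal V$ be the sum of the spaces $R(\bxi)$ over all balanced lists.

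Let $\xi$ be a balanced control. By \eqref{concat} and \eqref{dexp}, $\mathcal V$ is invariant under $e^{-\ad X(\xi)}$. It is therefore invariant under $\ad X(\xi)$, which is a polynomial in this unipotent operator. The elements $X(\xi)$ span the same space as $D_1,D_2,K$, so $\mathcal V$ has the invariance required in Lemma \ref{lem:gen}. By \eqref{dexp}, $\mathcal V$ contains $\varphi(\ad X(\xi))Y$ for each letter $Y$. Since $\varphi(\ad X(\xi))$ is invertible and preserves $\mathcal V$, we get $Y\in\mathcal V$. Thus $\mathcal V=\mathfrak g$.

Now choose a balanced list $\bxi$ for which $\dim R(\bxi)$ is maximal. By \eqref{concat}, $R(\bxi)$ contains $\Theta(\bxi)^{-1}\mathcal V\,\Theta(\bxi)=\mathfrak g$. Let $\bxi_*$ be $\bxi$ followed by its reversal. Then $R(\bxi_*)\supseteq R(\bxi)=\mathfrak g$.
\end{proof}

\begin{lemma}\label{lem:order}
There are $N$, a list $\bxi$ and a constant $C$, all depending only on $q$, such that for every $Q\in\mathcal Q_\kappa$ and $\gamma\in(0,1]$ the matrices built from \eqref{DK} satisfy
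\begin{equation}\label{order}
\|M_N(\bxi)-S\,\Gamma_N(\bxi)\|\le C\gamma^q,\qquad\text{where }S=e^{NX(\xi_*^n)}\cdots e^{NX(\xi_*^1)}.
\end{equation}
\end{lemma}

\begin{proof}
We first work in $\mathcal A$. The middle factors in \eqref{U} are even and invertible, so conjugation by them preserves $\mathcal A_{\rm odd}$. Moving them to the right shows that $M_N\Gamma_N^{-1}$ is a product of exponentials of odd elements. Hence it belongs to $\exp\mathfrak g$.

Let $\Lambda_t$ be the automorphism of $\mathcal A$ that multiplies each letter by $t$. It preserves $\exp\mathfrak g$. The image under $\Lambda_{1/N}$ of a cycle with control $\xi$ is $1+X(\xi)/N+O(N^{-2})$, uniformly in $\xi$. Therefore $\Lambda_{1/N}M_N\to\Theta$ uniformly on $(0,1)^{4n}$. The image of each of the $8nN$ middle factors is $1+O(N^{-2})$, so $\Lambda_{1/N}\Gamma_N\to1$ uniformly. Thus the continuous maps
$$F_N=\log\Lambda_{1/N}(M_N\Gamma_N^{-1}):(0,1)^{4n}\to\mathfrak g$$
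converge uniformly to $\log\Theta$. By Lemmas \ref{lem:sub} and \ref{lem:brouwer}, there are $N$ and $\bxi$ with $F_N(\bxi)=\log\Theta(\bxi_*)$. Applying $\exp$ and $\Lambda_N$ gives $M_N(\bxi)=S\,\Gamma_N(\bxi)$ in $\mathcal A$.

Return to the matrices \eqref{DK}. The difference $M-S\Gamma$ is a series of alternating products of $D_i$ and $K_i$, whose scalar coefficients are absolutely summable and independent of $G$. We have shown that the terms of length at most $2q$ cancel. A longer term contains at least $q$ factors $K_i$. Since $\|D_i\|\le1$ and $\|K_i\|\le\gamma\le1$, \eqref{order} follows.
\end{proof}

From now on $N$ and $\bxi$ are those of Lemma \ref{lem:order}. In the rest of this section, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $q$. We next construct a benefit function.

\begin{lemma}\label{lem:benefit}
There is $\gamma_0\in(0,1]$, depending only on $q$, with the following property. If $\gamma\le\gamma_0$, $\delta=\sqrt{\gamma/\kappa}$ and $Q\in\mathcal Q_\kappa$, then some quadratic form $V$ in $\zeta=(z,p)$ satisfies
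$$c\delta^2\|\zeta\|^2\le V(\zeta)\le C\|\zeta\|^2,\qquad V(S\Gamma\Delta\zeta)\le(1-c\delta)V(\zeta).$$
\end{lemma}

\begin{proof}
For a balanced control, $X(\xi)$ has zero diagonal blocks and symmetric off-diagonal blocks. So $S=(S_{ij})$ preserves the symplectic form $\omega((z,p),(z',p'))=\langle p,z'\rangle-\langle z,p'\rangle$. With $\Sigma=\diag(I,-I)$ we also have $\Sigma X(\xi)\Sigma=-X(\xi)$. Since $\bxi_*$ is its own reversal, $S^{-1}=\Sigma S\Sigma$. These two facts give
$$\begin{pmatrix}S_{22}^T&-S_{12}^T\\-S_{21}^T&S_{11}^T\end{pmatrix}=S^{-1}=\begin{pmatrix}S_{11}&-S_{12}\\-S_{21}&S_{22}\end{pmatrix},$$
and in particular $S_{22}=S_{11}^T$. Hence the $S$-invariant form $E(\zeta)=\omega(\zeta,S\zeta)$ has no mixed term:
$$E(z,p)=\langle p,S_{12}p\rangle-\langle z,S_{21}z\rangle.$$
Expanding $S$ in $D_1,D_2,K$, we obtain
\begin{equation}\label{blocks}
S_{11}=I+Y_1G,\quad S_{22}=I+GY_1^T,\quad S_{12}=B+O(\gamma),\quad S_{21}=-\bar wG+GY_2G,
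\end{equation}
where $\|Y_1\|,\|Y_2\|\le C$, $3I\preceq B\preceq CI$ and $2\le\bar w\le C$. Put $\eta=\|Gz\|$, so that $\eta^2\le\gamma\langle z,Gz\rangle$. For small $\gamma$ it follows that
\begin{equation}\label{Eeq}
\langle z,Gz\rangle+\|p\|^2\le E(z,p)\le C\big(\langle z,Gz\rangle+\|p\|^2\big).
\end{equation}

Write $\Gamma\Delta(z,p)=(z',(1-\delta)p)$ and $(z^+,p^+)=S\Gamma\Delta(z,p)$. The point $z'$ results from a fixed number of steps $z\mapsto z-t\Pi_iGz$ with $t\in[0,1]$, and $t=1$ occurs for both blocks. Thus
$$z'=z-(t_1\Pi_1+t_2\Pi_2)Gz+O(\gamma\eta),\qquad1\le t_1,t_2\le C.$$
This gives $\langle z',Gz'\rangle\le\langle z,Gz\rangle-2\eta^2+O(\gamma\eta^2)$ and $Gz'=Gz+O(\gamma\eta)$. By \eqref{blocks}, for small $\gamma$,
\begin{equation}\label{Edec}
E(z^+,p^+)=E(z',(1-\delta)p)\le E(z,p)-\eta^2-\delta\|p\|^2.
\end{equation}

Again by \eqref{blocks}, $z^+=z+r_1$ and $p^+=(1-\delta)p-\bar wGz+Gr_2$, with $r_1,r_2=O(\eta+\|p\|)$. Therefore
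$$\langle z^+,p^+\rangle=(1-\delta)\langle z,p\rangle-\bar w\langle z,Gz\rangle+O(\eta^2+\|p\|^2).$$
Since $G\succeq\delta^2I$, we have
\begin{equation}\label{mixed}
\delta|\langle z,p\rangle|\le\tfrac12\big(\langle z,Gz\rangle+\|p\|^2\big).
\end{equation}
So, for some constant $C_1\ge1$,
\begin{equation}\label{cross}
\langle z^+,p^+\rangle\le\langle z,p\rangle-\langle z,Gz\rangle+C_1(\eta^2+\|p\|^2).
\end{equation}

Define $V(z,p)=E(z,p)+\frac\delta{2C_1}\langle z,p\rangle$. By \eqref{Eeq} and \eqref{mixed}, $V$ is within constant factors of $\langle z,Gz\rangle+\|p\|^2$, which proves the first assertion. By \eqref{Edec} and \eqref{cross},
$$V(z^+,p^+)\le V(z,p)-\frac\delta{2C_1}\langle z,Gz\rangle-\frac\delta2\|p\|^2,$$
which proves the second.
\end{proof}

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there are $N$, $\bxi$ and constants $c_0,c,C>0$, depending only on $\varepsilon$, such that the following holds for all $\kappa>1$. Run Algorithm \ref{alg} with $\gamma=c_0\kappa^{-2\varepsilon}$ and $\delta=\sqrt{\gamma/\kappa}$. Then for every $Q\in\mathcal Q_\kappa$ and all $0\le j\le k$,
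\begin{equation}\label{main}
\|\Phi_{k,j}\|\le C\kappa^{1/2+\varepsilon}\exp\Big(-\frac{c\,(k-j)}{\kappa^{1/2+\varepsilon}}\Big).
\end{equation}
In particular $\rho_\kappa\le\exp(-c\kappa^{-1/2-\varepsilon})$, and for $0<\theta\le\frac12$ we have $\|z_k\|\le\theta\|z_0\|$ after $O(\kappa^{1/2+\varepsilon}\log(\kappa/\theta))$ sweeps.
\end{theorem}

\begin{proof}
Take an integer $q\ge1+1/(2\varepsilon)$ and let $c_0\le\gamma_0$. Then $\gamma^{q-1}\le c_0/\kappa$, that is, $\gamma^q\le c_0\delta^2$. By Lemmas \ref{lem:order} and \ref{lem:benefit}, the operator norm of $M\Delta$ with respect to $\sqrt V$ is at most
$$\sqrt{1-c\delta}+C\gamma^q/\delta\le1-\tfrac12c\delta+Cc_0\delta.$$
For small $c_0$ this is at most $1-\frac14c\delta$. Hence $\|(M\Delta)^i\|\le C\delta^{-1}e^{-c\delta i/4}$ for all $i\ge0$. By Lemma \ref{lem:matrix}, this controls $(z_k,z_{k-1})$ over complete periods. At most $2P$ further sweeps are needed to obtain $\Phi_{k,j}$, and each has bounded norm. Since $P$ depends only on $q$ and $\delta=\sqrt{c_0}\,\kappa^{-1/2-\varepsilon}$, we get \eqref{main} with new constants.
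\end{proof}

By Lemma \ref{lem:cheb}, the exponent $1/2$ cannot be lowered. The theorem also governs the local behavior on nonconvex problems with, for example, $\ell_1$ penalties, nonnegativity constraints or box constraints.

\begin{corollary}
Let $f$ and $g$ be sums of closed convex piecewise affine functions of single coordinates, and let $Q$ be $C^2$, possibly nonconvex. Suppose that $0$ lies in the relative interior of $\partial L(z^*)$. Call a coordinate free if its term in $f$ or $g$ is affine near $z^*$. Suppose that the principal submatrix $H$ of $\nabla^2Q(z^*)$ on the free coordinates has spectrum in $[1/\kappa,1]$. Then, with the parameters of Theorem \ref{th:main} and for $z_0$ close enough to $z^*$,
$$\limsup_{k\to\infty}\|z_k-z^*\|^{1/k}\le\exp(-c\kappa^{-1/2-\varepsilon}).$$
\end{corollary}

\begin{proof}
Let the iterates be close to $z^*$. In a free coordinate, the proximal map in \eqref{S} is a translation. In any other coordinate $j$ it returns $z_j^*$, because $-\partial_jQ(z^*)$ is interior to the subdifferential of the $j$-th term. So the period map is $C^1$ near its fixed point $(z^*,0)$. Its Jacobian has zero rows for the coordinates that are not free, and its diagonal block on the free ones is the matrix $M\Delta$ associated with $H$. By \eqref{main}, its spectral radius is at most $\exp(-cP\kappa^{-1/2-\varepsilon})$. In a suitable norm, the period map is then a local contraction with a factor arbitrarily close to this radius.
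\end{proof}

\section{Comparison with constant and one-step inertial extrapolation}

We compare Algorithm \ref{alg} with simpler parameter choices by means of lower bounds. All test problems have $l=m=1$ and
\begin{equation}\label{H2}
H=\begin{pmatrix}a_1&-b\\-b&a_2\end{pmatrix}.
\end{equation}
Throughout this section $\epsilon=1/\kappa$.

\subsection{Constant parameters}

\begin{theorem}\label{th:const}
Let $\kappa>4$, $s\ge1$ and $\lambda,\mu>0$. If $\alpha_{ik}=\alpha_i$ and $\beta_{ik}=\beta_i$ are arbitrary real numbers independent of $k$, then
$$\rho_\kappa\ge\Big(\frac{\kappa-4}{\kappa+4}\Big)^2\ge1-\frac{16}\kappa.$$
\end{theorem}

\begin{proof}
We may assume $\rho_\kappa<1$. Fix $\rho\in(\rho_\kappa,1)$, and for complex $\zeta$ put
$$p_1(\zeta)=\frac{\zeta-1}\lambda\Big(1-\sum_i\alpha_i\zeta^{-i}\Big),\qquad p_2(\zeta)=\frac{\zeta-1}\mu\Big(1-\sum_i\beta_i\zeta^{-i}\Big).$$
The function $Z(\zeta)=(\zeta-1)\sum_{k\ge0}(z_k-z_0)\zeta^{-k}$ extends holomorphically to $|\zeta|>\rho$. By \eqref{S},
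$$\begin{pmatrix}p_1(\zeta)+a_1&-b\\-b\zeta&p_2(\zeta)+a_2\end{pmatrix}Z(\zeta)=-\zeta Hz_0.$$
Since $z_0$ is arbitrary, the matrix on the left is surjective. Hence, for all $H$ in the class,
\begin{equation}\label{det}
(p_1(\zeta)+a_1)(p_2(\zeta)+a_2)\ne b^2\zeta\qquad(|\zeta|>\rho).
\end{equation}

Taking $b=0$ shows that $p_i$ omits $[-1,-\epsilon]$. So $F_i=(p_i+\epsilon)/(p_i+1)$ is holomorphic on $\{|\zeta|>\rho\}\cup\{\infty\}$ and omits $(-\infty,0]$. It is real on the real axis, and $F_i(1)=\epsilon$. Apply Lemma \ref{lem:harnack} to $w\mapsto\operatorname{Re}\sqrt{F_i(\rho/w)}$ with $r_0=\rho$ and $r_1=\rho^2$. The Harnack factor is $(1+\rho)^2/(1+\rho^2)\le2$. Hence $0<F_i(1/\rho)\le4\epsilon$, which means
$$0<p_i(1/\rho)+\epsilon\le(1-\epsilon)\frac{4\epsilon}{1-4\epsilon}.$$

Now take $\zeta=1/\rho$ and $a_1=a_2=(1+\epsilon)/2$ in \eqref{det}. The left side is positive and at most $\big(\frac{1-\epsilon}2\cdot\frac{1+4\epsilon}{1-4\epsilon}\big)^2$. Every $b\in[0,(1-\epsilon)/2]$ is allowed, so the left side must exceed $(1-\epsilon)^2/(4\rho)$. Thus $\rho>\big(\frac{1-4\epsilon}{1+4\epsilon}\big)^2$. Let $\rho\downarrow\rho_\kappa$.
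\end{proof}

\begin{remark}
The same bound holds for \eqref{GZ} with constant parameters and any positive definite quadratic kernels chosen independently of $Q$. Place \eqref{H2} on the plane spanned by one eigenvector of each kernel, and let $H$ be the identity on its orthogonal complement. On this plane the iteration has the form \eqref{S}.
\end{remark}

\subsection{Periodic one-step parameters}

For $s=1$ we write $\alpha_k,\beta_k\in[0,1]$ for the parameters, and $u_k=x_k-x_{k-1}$, $v_k=y_k-y_{k-1}$. Large step sizes can be excluded at once. If $\lambda\ge4$ and $H=I$, then $|x_{k+1}|\ge(3-\alpha_k)|x_k|-\alpha_k|x_{k-1}|$, so $|x_k|$ is nondecreasing by induction. The same applies to $\mu$. We therefore assume $\lambda,\mu<4$ from now on.

If $\alpha_k=\beta_k=1$, a sweep acts on $(x,y,u,v)$ by a matrix $M_0$ with characteristic polynomial
\begin{equation}\label{chi0}
\chi_0(\zeta)=\big((\zeta-1)^2+t_1\zeta\big)\big((\zeta-1)^2+t_2\zeta\big)-t_3\zeta^3,
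\end{equation}
where $t_1=\lambda a_1$, $t_2=\mu a_2$ and $t_3=\lambda\mu b^2$.

\begin{theorem}\label{th:per}
For every $P$ there is $C_P$ such that $\rho_\kappa\ge1-C_P/\kappa$ for all $\kappa\ge4$, all step sizes and all admissible one-step parameters of period $P$.
\end{theorem}

\begin{proof}
Assume $\rho=\rho_\kappa<1$. Let $M$ be the $4\times4$ matrix of one period. The velocity part of $M(z,0)$ is $Yz$, where $Y=-\diag(\lambda q_1,\mu q_2)H+O(\|H\|^2)$ with $q_1,q_2\ge1$. So $\det Y$ is a nonzero polynomial in $H$. Where it does not vanish, the states $(z,0)$ and their images under $M$ span $\R^4$. By continuity, the spectral radius of $M$ is therefore at most $\rho^P$ for all $H$ in the class. Hence $\chi(\zeta)=\det(\zeta I-M)$ satisfies
\begin{equation}\label{logder}
|\chi'(1)|\le\frac{4|\chi(1)|}{1-\rho}.
\end{equation}

Rescaling $(y,v)$ shows that $\chi$ depends on $\lambda b$ and $\mu b$ only through their product. Thus $\chi$ is a polynomial in $\zeta,t_1,t_2,t_3$ and the inertial parameters, determined by $P$. If $t_3=t_1t_2$, then $H$ is singular and $\chi(1)=0$. Let $\Psi(t_1,t_2)=\sum\Psi_{ij}t_1^it_2^j$ be the value of $\chi'(1)$ at $t_3=t_1t_2$.

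Take $a_1,a_2\in[\frac14,\frac12]$ and $b^2=(a_1-\epsilon)(a_2-\epsilon)$. Then $H$ is in the class and $0\le t_1t_2-t_3\le\lambda\mu\epsilon$. Consequently $|\chi(1)|+|\chi'(1)-\Psi(t_1,t_2)|\le C_P\lambda\mu\epsilon$, and \eqref{logder} gives
$$|\Psi(\lambda a_1,\mu a_2)|\le\frac{C_P\lambda\mu\epsilon}{1-\rho}.$$
All norms on polynomials of bounded degree in $(a_1,a_2)$ are equivalent, and $\lambda,\mu<4$. Hence
$$|\Psi_{10}|+|\Psi_{01}|+|\Psi_{11}|\le\frac{C_P\epsilon}{1-\rho}.$$
The left side is a continuous function of the inertial parameters on $[0,1]^{2P}$. It remains to show that it has no zero.

Put $\pi_1=\prod_{k<P}\alpha_k$ and $\pi_2=\prod_{k<P}\beta_k$. For $t_2=t_3=0$ the blocks decouple, and $\Psi(t_1,0)=(1-\pi_2)\det(I-M_1)$, where $M_1$ is the period matrix of $(x,u)$. We have
$$M_1=\begin{pmatrix}1-q_0t_1+O(t_1^2)&h+O(t_1)\\-q_1t_1+O(t_1^2)&\pi_1+O(t_1)\end{pmatrix}$$
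with $q_0,q_1\ge1$ and $h\ge0$, and $h=P$ if $\pi_1=1$. So $\Psi_{10}=(1-\pi_2)\big(q_0(1-\pi_1)+q_1h\big)$ vanishes only if $\pi_2=1$. Likewise $\Psi_{01}$ vanishes only if $\pi_1=1$.

If $\pi_1=\pi_2=1$, then $M=M_0^P$. For $t_3=t_1t_2$, let $1,\zeta_1,\zeta_2,\zeta_3$ be the roots of \eqref{chi0}. Then $\prod_j(1-\zeta_j)=\chi_0'(1)=-t_1t_2$, and $\zeta_j\to1$ as $t_1,t_2\to0$. Hence $\Psi=\prod_j(1-\zeta_j^P)=-t_1t_2(P^3+o(1))$, and $\Psi_{11}=-P^3\ne0$.
\end{proof}

\subsection{Arbitrary one-step parameters}

We now drop periodicity. The first lemma shows that a stable schedule must apply friction regularly. The second shows that regular friction on either block brakes a suitably coupled problem. A \emph{window} is a set of $W$ consecutive indices, and all constants in this subsection are absolute.

\begin{lemma}\label{lem:window}
There are $\sigma_0,c_1>0$ with the following property. Let $\lambda=\mu=1$, $a_1=a_2=2\sigma$ and $b=\sigma\in(0,\sigma_0]$. If $\sum(2-\alpha_k-\beta_k)\le c_1$ over a window, then the transition map across it has spectral radius at least $\frac12e^{\sigma W/5}$.
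\end{lemma}

\begin{proof}
In the coordinates $(\sqrt\sigma x,\sqrt\sigma y,u,v)$, sweep $k$ is $M_0\diag(1,1,\alpha_k,\beta_k)$. Here $M_0=I+\sqrt\sigma\,(J+O(\sqrt\sigma))$, where the fixed matrix $J$ has the distinct eigenvalues $\pm i,\pm i\sqrt3$. So, for small $\sigma$, $M_0$ has an eigenbasis with bounded condition number.

By \eqref{chi0}, $e^{i\sqrt\sigma t}$ is an eigenvalue of $M_0$ if $(2-2\cos(\sqrt\sigma t))/\sigma=2-e^{i\sqrt\sigma t/2}$. The implicit function theorem gives a solution $t=1-i\sqrt\sigma/4+O(\sigma)$. Hence the spectral radius $\varrho$ of $M_0$ is at least $e^{\sigma/5}$.

In the eigenbasis, $\varrho^{-W}M_0^W$ is diagonal with spectral radius $1$. It differs from $\varrho^{-W}$ times the transition map by at most $\prod(1+C(2-\alpha_k-\beta_k))-1\le e^{Cc_1}-1$. The spectral radius is uniformly continuous on bounded sets of $4\times4$ matrices, so a small $c_1$ suffices.
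\end{proof}

\begin{lemma}\label{lem:brake}
There are an integer $n_0$ and $c,C>0$ with the following property. Suppose that $\sum(2-\alpha_k-\beta_k)\ge c_1$ over every window, and let $\tau=1/(n_0W)$. Then the transition maps from time $j$ to time $k\ge j$ of the system
\begin{equation}\label{red}
\begin{gathered}
u_{k+1}=\alpha_ku_k-\tau d_k,\qquad v_{k+1}=\beta_kv_k+\tau(d_k+\tau u_{k+1}),\\
d_{k+1}=d_k+\tau(u_{k+1}-v_{k+1})
\end{gathered}
\end{equation}
have norm at most $Ce^{-c\tau^2(k-j)}$.
\end{lemma}

\begin{proof}
Below, $o(\cdot)$ refers to $n_0\to\infty$, uniformly in everything else, and the constants do not depend on $n_0$. Put $d_k'=d_k+\tau u_{k+1}$ and
$$E_k=u_k^2+v_k^2+d_k^2-\tau d_k(u_k-v_k),\qquad\ell_k=(1-\alpha_k)u_k^2+(1-\beta_k)v_k^2.$$
Then $E_k=(1+O(\tau))(u_k^2+v_k^2+d_k^2)$, and \eqref{red} gives
$$E_{k+1}-E_k=-\ell_k-(1-\alpha_k)u_ku_{k+1}-(1-\beta_k)v_kv_{k+1}+\tau^2u_{k+1}(v_k+v_{k+1}).$$
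If $u_ku_{k+1}<0$, then $|u_{k+1}|\le\tau|d_k|$. The same holds for $v$ and $d'$. Young's inequality therefore yields
\begin{equation}\label{Eineq}
\begin{gathered}
E_{k+1}\le E_k-\tfrac12\ell_k+\tau^2r_k,\\
r_k=|u_{k+1}|(|v_k|+|v_{k+1}|)+d_k^2\,\mathbf 1_{\{u_ku_{k+1}<0\}}+(d_k')^2\,\mathbf 1_{\{v_kv_{k+1}<0\}}.
\end{gathered}
\end{equation}
In particular $E_{k+1}\le(1+C\tau^2)E_k$. It thus suffices to prove $E_{j+1/\tau}\le1-c\tau$ when $E_j=1$.

On these $1/\tau$ steps all variables are bounded, and $d_k,d_k'$ change by $O(\tau)$ per step. Let $\ell$ be the sum of the $\ell_k$ over them. By \eqref{Eineq} we are done if some $E_k$ is below $\frac12$, or if $\ell\ge C\tau$ for a large constant $C$. So assume $E_k\ge\frac12$ throughout and $\ell\le C\tau$. We show that $\tau^2\sum r_k=o(\tau)$ and $\ell\ge c\tau$, which completes the proof.

(i) Every window contains an index with $\min\{u_k^2,v_k^2\}\le\ell/c_1$. Also $|u_k|$ and $|v_k|$ increase by at most $C\tau$ per step. So, after the first window,
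\begin{equation}\label{small}
\min\{|u_k|,|v_k|\}\le C\sqrt\tau+C\tau W=o(1).
\end{equation}
Hence the first term of $r_k$ sums to $o(1/\tau)$.

(ii) If $u_ku_{k+1}<0$, then $u_{k+1}$ has the sign of $-d_k$, and $u$ keeps this sign as long as $d$ keeps its sign. If moreover $|d_k|\ge\sqrt\tau$, this lasts for at least $c/\sqrt\tau$ steps. So there are $O(1/\sqrt\tau)$ such indices, while the indices with $|d_k|<\sqrt\tau$ contribute at most $1$ in total. The same argument applies to $v$ and $d'$. With (i), this gives $\tau^2\sum r_k=o(\tau)$.

(iii) Some $|d_k|$ is at least $\frac1{10}$. Otherwise, by \eqref{small} and $E_k\ge\frac12$, after the first window one velocity is $o(1)$ and the other exceeds $0.6$ in modulus. By \eqref{red} the small one stays small and the large one keeps its sign. Then $d$ moves by more than $\frac12$, a contradiction. Hence there are $c/\tau$ consecutive indices on which $d_k$ and $d_k'$ have a fixed sign and modulus at least $\frac1{20}$.

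(iv) These indices contain at least $cn_0$ disjoint groups of five consecutive windows. Fix a group, and let $\ell'$ be the sum of the $\ell_k$ over it. In each window, $\sum(1-\alpha_k)$ or $\sum(1-\beta_k)$ is at least $c_1/2$. The same alternative holds in two of the first, third and fifth windows. Say it is the one for $\alpha$; the other case is identical, with $v$ and $d'$. Then there are indices $k_1<k_2$ in the group with $k_2-k_1\ge W$ and $u_{k_1}^2,u_{k_2}^2\le2\ell'/c_1$. Summing the first equation of \eqref{red} and using the Cauchy--Schwarz inequality, we get
$$\frac{\tau W}{20}\le|u_{k_1}|+|u_{k_2}|+\sum_{k_1\le k<k_2}(1-\alpha_k)|u_k|\le C\sqrt{W\ell'}.$$
So $\ell'\ge c\tau^2W$. Summing over the groups gives $\ell\ge c\tau^2Wn_0=c\tau$.
\end{proof}

\begin{theorem}\label{th:any}
Consider admissible one-step parameters. Let $A\ge2$ and $T$ be such that, for every $Q\in\mathcal Q_\kappa$, we have $\|\Phi_{k,j}\|\le A$ for all $j\le k$, and $\|z_T\|\le\frac12\|z_0\|$ for all $z_0$. Put $\gamma_-=\min\{\lambda,\mu\}$ and $\gamma_+=\max\{\lambda,\mu\}$. Then, for an absolute constant $c>0$,
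\begin{equation}\label{two}
T\ge c\sqrt{\frac\kappa{\gamma_-}}\qquad\text{and}\qquad T\ge\frac{c\,\kappa\,\gamma_-^2}{\gamma_+(\log A)^2}.
\end{equation}
Consequently $T\ge c\,\kappa^{3/5}(\log A)^{-2/5}$ for all step sizes, and $T\ge c\,\kappa^{2/3}(\log A)^{-2/3}$ if $\lambda=\mu$.
\end{theorem}

\begin{proof}
Take $H=\epsilon I$. Start from $1$ in the block with step size $\gamma_-$ and from $0$ in the other. While this coordinate stays in $[0,1]$, its $k$-th increment lies in $[-k\gamma_-\epsilon,0]$. So $T^2\gamma_-\epsilon\ge\frac12$, which is the first bound.

For the second, pass to the variables $x/\sqrt\lambda$ and $y/\sqrt\mu$. The step sizes become $1$, and the class contains every Hessian with spectrum in $[\nu,\gamma_-]$, where $\nu=\gamma_+\epsilon$. Put $\sigma=\gamma_-\min\{\frac13,\frac{\sigma_0}4\}$. If $\nu>\sigma$, the bound is trivial because $T\ge1$. Otherwise the Hessian of Lemma \ref{lem:window} is in the class, and its transition maps have spectral radius at most $A$. Take $W=\lceil C(\log A)/\gamma_-\rceil$ with $C$ large. Then Lemma \ref{lem:window} shows that the hypothesis of Lemma \ref{lem:brake} holds.

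Now take $a_1=a_2=\nu+\tau^2$ and $b=\tau^2$. This Hessian is in the class if $C$ is large. Start from $x_0=y_0=1$ and put $d_k=\tau(x_k-y_k)$. Then $(u_k,v_k,d_k)$ starts from zero and obeys \eqref{red} with an additive term of size $O(\nu(|x_k|+|y_k|))$. By Lemma \ref{lem:brake}, $|u_k|,|v_k|\le C\nu/\tau^2$ as long as the earlier iterates lie in $[0,2]^2$. So both coordinates stay in $(\frac12,\frac32)$ for $k\le c\tau^2/\nu$. Hence $T\ge c\tau^2/\nu$, which is the second bound.

Finally, multiply the second bound in \eqref{two} by the fourth power of the first and use $\gamma_+<4$. If $\lambda=\mu$, multiply it by the square of the first instead.
\end{proof}

\section{Conclusion}

The second inertial step in the scheme of Guo and Zhao has a provable effect on the order of the complexity. With staggered periodic parameters it brings the exponent of $\kappa$ arbitrarily close to the optimal value $1/2$ on quadratic problems. Constant parameters with any number of inertial steps, and admissible one-step parameters of any fixed period, leave the exponent at $1$. Admissible one-step schedules with polynomially bounded transition maps cannot bring it below $3/5$.

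The acceleration theorem is global for quadratic problems and only local beyond them. Its parameters come from a fixed point argument, we have no explicit bound on their period, and we make no claim about practical running times. It remains open whether $\varepsilon$ can be removed in Theorem \ref{th:main}, and where in $[3/5,1]$ the best exponent of stable one-step schedules lies.

\end{document}
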